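# Partial linear models with general distortion measurement errors and a dependent confounder

Claude

*Autonomous unpublished manuscript*

**Abstract:** Calibration of multiplicative and additive distortions usually requires a confounder that is independent of the latent variables, and smooth distortion functions. We study the partial linear model without these assumptions. We assume bounded positive multiplicative distortions, bounded covariates that are nondegenerate at every confounder level, errors with conditional mean zero and bounded conditional variance, and a smooth nonconstant nonparametric component. The coefficients are then identified. Suppose that $k$ observations are taken at each of $N$ levels. If the nonzero coefficients are bounded away from zero, root-$N$ estimation is possible when $k$ is a large multiple of $\log N$ and impossible when it is a small multiple. Without this separation, and for $C\log N\le k=N^{o(1)}$, the minimax error is $k^{-1/2}\exp\{-(1+o(1))\sqrt{2\lambda\log N}\}$ with an explicit $\lambda$. In contrast, $k=2$ suffices for root-$N$ estimation when the confounder is independent and the covariates have a conditional density.

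**AMS 2000 subject classifications:** Primary 62G05; secondary 62C20, 62G20.

**Keywords and phrases:** Distortion measurement errors, dependent confounder, incidental parameters, minimax rate, sign instruments.

## 1. Introduction

Measurements are often distorted by an observed factor such as body size, laboratory or assay batch. Zhang [20] describes this situation by the model

$$
\begin{cases}
Y=X^{\mathrm T}\beta_0+g(Z)+\epsilon,\\
\widetilde Y=\phi_M(U)Y+\phi_A(U),\\
\widetilde X=\psi_M(U)X+\psi_A(U).
\end{cases}\tag{1.1}
$$

Here $X\in\mathbb R^p$, $Z\in[0,1]$, and only $(\widetilde Y,\widetilde X,Z,U)$ is observed. The function $g$ and the four distortion functions are unknown, and $\psi_M=\mathrm{diag}(\psi_{M,1},\dots,\psi_{M,p})$. The latent scales are fixed by $E\phi_M(U)=E\psi_{M,r}(U)=1$. Locations do not affect $\beta_0$, so we leave the additive distortions unrestricted and take $\int_0^1g=0$.

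Such distortions have been treated by binning [17, 18], conditional means [7], conditional absolute means [9] and conditional variances [20]. These methods assume that $U$ is independent of the latent variables, and they rely on smoothness of the distortions. Independence is hard to defend when, as in the example of [20], $U$ is body density and $X$ contains weight. When it fails, calibration removes real variation in $X$ along with the distortion. Smoothness has no meaning when $U$ labels batches.

This paper asks whether $\beta_0$ can be recovered without either assumption, and at what cost. We replace independence by $E(\epsilon\mid X,Z,U)=0$. Our main design has $k$ observations at each of $N$ levels of $U$, with unrelated distortions at different levels. Under the boundedness, nondegeneracy and smoothness conditions (C1)–(C3) of Section 2.3, we obtain the following results.

1. The coefficient $\beta_0$ is identified whenever $g$ is nonconstant.
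2. If $g$ and the nonzero coefficients are bounded away from zero, the minimax error lies between $c(N^{-1/2}+e^{-Ck})$ and $C(N^{-1/2}+e^{-ck})$. The critical number of observations per level therefore has order $\log N$.
3. If the coefficients may be arbitrarily small, we find the minimax error for $C\log N\le k=N^{o(1)}$, with the exact constant in the exponent.
4. If $U$ is independent of the latent variables and $X$ has a density given $Z$, two observations per level suffice, while one does not.

To our knowledge these are the first such results for (1.1). Several ingredients come from other fields.

With $g$ known, our design is a panel with correlated random coefficients, whose moments are studied in [2, 5]. Our target is the mean of a ratio of such coefficients. Bias corrections of fixed order [10, 12] require $k$ to grow as a power of $N$. Identified sets that shrink exponentially in $k$ are known for average effects in discrete panels [6, 8].

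Our equation for $g$ is a form of quasi-differencing [13], and estimating a reciprocal by a series of independent products is a Monte Carlo device [3]. The lower bounds adapt moment matching [4, 14] and the mixture construction of [16]. Sign instruments descend from grouping, rank and Gini regression [11, 15, 19].

Section 2 gives the identification result and the estimator. Section 3 contains the minimax theorems. Section 4 treats a continuous confounder, and Section 5 an independent one. Proofs are in the appendix. The paper is theoretical and contains no numerical study.

## 2. Estimation method and asymptotic results

### 2.1. Calibration

If $E(\epsilon\mid X,Z,U)=0$, then for some function $a$,

$$
E(\widetilde Y\mid\widetilde X,Z,U)=a(U)+\gamma(U)^{\mathrm T}\widetilde X+\phi_M(U)g(Z),\qquad \gamma_r=\frac{\beta_{0r}\phi_M}{\psi_{M,r}}.\tag{2.1}
$$

Because $Z$ is undistorted, the amplitude of its effect reveals $\phi_M$ up to a constant factor. For $\beta_{0r}\ne0$,

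$$
\beta_{0r}=\frac{E\phi_M(U)}{E\{\phi_M(U)/\gamma_r(U)\}},\tag{2.2}
$$

and that factor cancels. Substituting least squares estimates from $k$ observations into (2.2) leaves a bias of order $1/k$. The estimator below reduces this to $e^{-ck}$.

### 2.2. A product estimator

Arrange $n=Nk$ observations in $N$ blocks of size $k$, within which the distortions are constant or nearly so. Take three disjoint parts of size $\lfloor k/3\rfloor$ from each block.

Write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$. Let $\mathcal S_K$ be the space of continuous functions with integral zero that are linear on each of $K$ equal subintervals. Take $K=\lceil n^{1/4}\rceil$.

On a given part, $[a,b]$ denotes the average product of the residuals of $a$ and $b$ after least squares regression on $(1,\widetilde X)$. Inside brackets, a function $h$ stands for $h(Z)$. The constant $L$ is that of Section 2.3. The constants $c_0,c_1,m_0$ depend only on $(L,p)$ and are chosen in Appendix A.3.

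**Step 1.** On the first part of the first block, let $v$ minimize $[\widetilde Y-v,\widetilde Y-v]$ over the elements of $\mathcal S_K$ with Lipschitz constant at most $L^2$.

**Step 2.** With $[\cdot,\cdot]_i$ computed on the second part of block $i$, put

$$
\hat B(b,h)=\frac1N\sum_{i=1}^N\big\{[b,h]_i[v,\widetilde Y]_i-[b,\widetilde Y]_i[v,h]_i\big\}.
$$

Let $\mathcal V=\{h\in\mathcal S_K:\langle h,v\rangle=0\}$. Define $\hat g\in v+\mathcal V$ by the linear equations $\hat B(b,\hat g)=0$ for all $b\in\mathcal V$.

**Step 3.** Cut each third part into cells of $p+2$ observations. Keep a cell if the matrix with rows $(1,\widetilde X_j^{\mathrm T},v(Z_j))$ has absolute determinant at least $c_0$. In each kept cell solve

$$
\widetilde Y_j=a+\gamma^{\mathrm T}\widetilde X_j+t\,\hat g(Z_j)
$$

for $(a,\gamma,t)$. Averaging over consecutive groups of $m_0$ kept cells gives $(\hat\gamma_{il},\hat t_{il})$ for $l=1,\dots,R$, where $R=\lfloor c_1k\rfloor$. A block with fewer than $m_0R$ kept cells is *unusable* and contributes zero to the sums below.

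**Step 4.** For pairs $(a_l,b_l)$ indexed modulo $R$, define

$$
Q_\Gamma\{(a_l,b_l)_l\}=\frac1{R\Gamma}\sum_{l=1}^Ra_l\sum_{m=0}^{R-1}\prod_{j=1}^m\Big(1-\frac{b_{l+j}}\Gamma\Big).\tag{2.3}
$$

Let $\bar t=(NR)^{-1}\sum_{i,l}\hat t_{il}$ and $\bar\gamma_r=(NR)^{-1}\sum_{i,l}\hat\gamma_{ilr}$. If $|\bar\gamma_r|<1/(2L^3)$, set $\hat\beta_r=0$. Otherwise take $\Gamma=L^3\,\mathrm{sign}(\bar\gamma_r)$ and

$$
\hat\beta_r=\frac{\bar t}{N^{-1}\sum_iQ_\Gamma\{(\hat t_{il},\hat\gamma_{ilr})_l\}}.\tag{2.4}
$$

We truncate $\hat\beta_r$ to $[-L^3,L^3]$, and set it to zero if any step is undefined.

### 2.3. Asymptotic results

Fix $p$ and constants $1<\Lambda\le L$. We use the following conditions.

**(C1)** $1/L\le\phi_M\le L$ and $1/\Lambda\le\psi_{M,r}\le\Lambda$, and these functions have mean one.

**(C2)** $|X|\le L$ and $\mathrm{Var}(X\mid Z,U)\ge L^{-1}I_p$. Given $U$, the variable $Z$ has a density on $[0,1]$ with values in $[1/L,L]$.

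**(C3)** $E(\epsilon\mid X,Z,U)=0$, $E(\epsilon^2\mid X,Z,U)\le L$, $|\beta_0|\le L$, and $|g'|,|g''|\le L$.

**(C4)** $\|g\|\ge1/L$.

**(C5)** For each $r$, either $\beta_{0r}=0$ or $|\beta_{0r}|\ge1/L$.

Within these bounds, the distortions and the conditional law of $(X,Z,\epsilon)$ may be arbitrary measurable functions of $U$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(L,\Lambda,p)$.

**Theorem 2.1.** *Among models satisfying (C1)–(C3) for some $L$ and $\Lambda$, the law of $(\widetilde Y,\widetilde X,Z,U)$ determines $\beta_{0r}$ if and only if $g$ is nonconstant or $\gamma_r(U)$ is almost surely constant.*

For the next result we condition on the $n$ confounder values. The observations are then independent, each following the conditional law given its own value of $U$. Let $\bar\phi$ and $\bar\psi_r$ be the averages of $\phi_M$ and $\psi_{M,r}$ over the $n$ observations.

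**Theorem 2.2.** *Suppose that (C1)–(C5) hold, that $k\le N$, and that each distortion function varies by at most $n^{-1/2}$ within each block. Then*

$$
\hat\beta_r=\beta_{0r}\,\bar\phi/\bar\psi_r+O_P(n^{-1/2}+e^{-ck}),\qquad r=1,\dots,p,
$$

*uniformly over the models, the confounder values, $N$ and $k$.*

**Remark.** The leading term is what (2.2) would give if the regression function at every sampled level were known. Thus a number of unrelated distortions of order $n/\log n$ can be removed at a cost of $O_P(n^{-1/2})$, with only two moments of the errors. The estimator uses the bound $L$. We do not address adaptation to it.

## 3. Minimax rates for replicated confounder levels

Let $U_1,\dots,U_N$ be i.i.d. in an arbitrary space, and take $k$ conditionally i.i.d. observations at each $U_i$. Define

$$
\mathcal R(N,k)=\inf\Big\{x>0:\ \inf_{\check\beta}\sup_PP(|\check\beta-\beta_0|>x)\le\tfrac14\Big\}.
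$$

The supremum is over all models satisfying (C1)–(C5), and the estimators may use the $U_i$. Define $\mathcal R_0(N,k)$ in the same way without (C5). In Sections 3 and 4 we take $L$ larger than a constant depending on $(\Lambda,p)$. If $k>N$, our estimator uses only $N$ observations from each level.

**Theorem 3.1.** *There is a constant $C_0$ for which the following hold.*

*(a) For all $N$ and $k$,*

$$
c\,(N^{-1/2}+e^{-Ck})\le\mathcal R(N,k)\le C\,(N^{-1/2}+e^{-ck}).
$$

*(b) In any fixed model satisfying (C1)–(C5), if $N\to\infty$ and $k\ge C_0\log N$, then*

$$
\sqrt N(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N\big(0,\ \mathrm{Var}\{\phi_M(U)\beta_0-\psi_M(U)\beta_0\}\big).
$$

*(c) For every $\eta>0$ there is $\delta>0$ such that $\mathcal R(N,k)\ge N^{-\eta}$ whenever $k\le\delta\log N$ and $N$ is large. This remains true if $g$ is known, the response is undistorted, and $\epsilon$ is standard normal and independent of $(X,Z,U)$.*

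**Remark.** By (a), no fixed $k$ permits uniformly consistent estimation. By (c), even known normal errors permit no polynomial rate when $k=o(\log N)$. The two exponents in (a) do not match, so we determine the order of the critical $k$ but not its constant.

Condition (C5) cannot be removed. The next theorem quantifies its effect.

**Theorem 3.2.** *Let $\lambda=\log\{(\Lambda+1)/(\Lambda-1)\}$. If $N\to\infty$ and $C_0\log N\le k=N^{o(1)}$, with $C_0$ sufficiently large, then*

$$
\mathcal R_0(N,k)=k^{-1/2}\exp\Big\{-(1+o(1))\sqrt{2\lambda\log N}\Big\}.
$$

*The lower bound holds for every sequence $k$.*

**Remark.** Only the range of the multiplicative covariate distortion enters the constant. Root-$N$ estimation uniformly in $\beta_0$ requires $k\ge N^{1-o(1)}$. Under independence, [20] finds that distortion is harmless at a zero coefficient. Under dependence, coefficients near zero are the hardest to estimate.

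## 4. A continuous confounder

We now return to the design of [20], with $n$ i.i.d. observations and a scalar $U$. Assume that $U$ has a density at least $1/L$ on its support $[0,1]$. Assume also that the distortion functions are Hölder of order $\alpha\in(0,1]$ with constant $L$. No continuity in $U$ is required of the law of the covariates.

Sort the observations by $U$. Form consecutive blocks of size $k=\lceil C_0\log n\rceil$, and discard the remainder.

**Theorem 4.1.** *Consider the models satisfying these assumptions and (C1)–(C5).*

*(a) If $\alpha>1/2$, then $\hat\beta-\beta_0=O_P(n^{-1/2})$ uniformly.*

*(b) If $\alpha<1/2$, every estimator has error at least $c\,n^{-2\alpha/(2\alpha+1)}$ with probability greater than $1/4$ in some model. Uniform root-$n$ estimation is then impossible.*

**Remark.** Theorem 2.1 of [20] assumes independence and three derivatives of the distortions. It does not need (C4), (C5) or bounded covariates. We prove no limit law for this design, and we leave the case $\alpha=1/2$ open.

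## 5. Comparison for the independent confounder scenario

Take the design of Section 3 with $k=2$, and let $U$ be independent of $(X,Z,Y)$. Put

$$
D_i=\widetilde X_{i1}-\widetilde X_{i2},\qquad F_i=\widetilde Y_{i1}-\widetilde Y_{i2},\qquad \nabla_ih=h(Z_{i1})-h(Z_{i2}).
$$

The vector $S_i$ of signs of $D_i$ equals the vector of signs of $X_{i1}-X_{i2}$. Hence $V_i=(S_i,Z_{i1},Z_{i2})$ is observed without distortion and can serve as an instrument.

Stack $D_i^{\mathrm T}$ and $F_i$ into $D$ and $F$. Let $M$ project onto the orthogonal complement of $\{(\nabla_ih)_{i\le N}:h\in\mathcal S_K\}$, now with $K=\lceil N^{1/3}\rceil$. Partition $[0,1]^2$ into $J^2$ equal squares, with $J=\lceil N^{1/5}\rceil$. Let $P$ be the projection that averages over pairs having the same sign vector and the same square. Define

$$
\hat\beta_S=(D^{\mathrm T}PMD)^{-1}D^{\mathrm T}PMF.
$$

Write $m_X(z)=E(X\mid Z=z)$ and

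$$
\Pi_i^\circ=E(X_{i1}-X_{i2}\mid V_i)-\nabla_im_X,\qquad e_i=F_i-D_i^{\mathrm T}\beta_0-\nabla_ig,\qquad \Sigma=E(\Pi_i^\circ\Pi_i^{\circ\mathrm T}).
$$

**Theorem 5.1.** *Suppose that (C1)–(C3) hold, that $U$ is independent of $(X,Z,Y)$, and that $X$ has a Lebesgue density given $Z$. Then $\Sigma$ is positive definite and*

$$
\sqrt N(\hat\beta_S-\beta_0)\xrightarrow{d}\mathcal N\big(0,\ \Sigma^{-1}E(e_i^2\Pi_i^\circ\Pi_i^{\circ\mathrm T})\Sigma^{-1}\big).
$$

*For a fixed law of $(X,Z)$, the bound $\hat\beta_S-\beta_0=O_P(N^{-1/2})$ is uniform in all other components of the model. With $k=1$ and $L$ large, no estimator is consistent, uniformly in the distortions, for every such latent law.*

**Remark.** Neither (C4) nor (C5) is needed, and no distortion is estimated. Together with Theorem 3.1, this shows what independence provides: it lowers the required replication from order $\log N$ to two.

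## Appendix A: Proofs

### A.1. Three technical lemmas

In the setting of Theorem 2.2, let $\phi_i$ and $\psi_{ir}$ be the averages of $\phi_M$ and $\psi_{M,r}$ in block $i$. Put $\gamma_{ir}=\beta_{0r}\phi_i/\psi_{ir}$. Let $\breve X_j$ be $\widetilde X_j$ minus the block average of $\psi_A$. Then $\breve X_j$ is bounded, and using it in place of $\widetilde X_j$ leaves the estimator unchanged.

The centered interpolant of $g$ in $\mathcal S_K$ is $L$-Lipschitz and lies within $CK^{-2}\le Cn^{-1/2}$ of $g$. In (A.1) and Appendix A.3, $g$ denotes this interpolant. For observation $j$ in block $i$,

$$
\widetilde Y_j=a_i+\gamma_i^{\mathrm T}\breve X_j+\phi_ig(Z_j)+e_j+d_j.\tag{A.1}
$$

Here $e_j=\phi_M(U_j)\epsilon_j$, and $d_j$ is a function of the covariates with $|d_j|\le Cn^{-1/2}$. Given all covariates, the $e_j$ are independent and centered, with bounded variances.

**Lemma A.1.** *(a) If $\int h=0$, then*

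$$
E\{a+b^{\mathrm T}\breve X_j+h(Z_j)\}^2\ge c(a^2+|b|^2+\|h\|^2).
$$

*(b) If $w_1,\dots,w_q\in\mathbb R^q$ are independent and $Ew_jw_j^{\mathrm T}\ge cI_q$, then $E\det(w_1,\dots,w_q)^2\ge q!\,c^q$.*

*Proof.* Conditioning on $Z_j$ shows that the expectation in (a) is at least $c|b|^2$. It is also at least $(a^2+\|h\|^2)/(2L)-C|b|^2$. A convex combination of these bounds proves (a).

The squared determinant is a nonnegative quadratic form in each $w_j$. Its expectation therefore cannot increase when the $w_j$ are replaced, one at a time, by independent $\mathcal N(0,cI_q)$ vectors. For those vectors it equals $q!\,c^q$. □

**Lemma A.2.** *Let $|\Gamma|=L^3$, $|a|\le L^3$ and $L^{-6}\le b/\Gamma\le1$. There is $\kappa=\kappa(L)>0$ with the following property. Suppose that the pairs $(a_l,b_l)$, $l\le R$, are independent, that all variances are at most $\kappa$, and that $|Ea_l-a|,|Eb_l-b|\le\varepsilon\le\kappa$. Then $\mathrm{Var}(Q_\Gamma)\le C/R$ and*

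$$
EQ_\Gamma=\frac ab\Big\{1-\Big(1-\frac b\Gamma\Big)^R\Big\}+\frac1R\sum_l\{w_1(Ea_l-a)+w_2(Eb_l-b)\}+O(\varepsilon^2),
$$

*where $w_1,w_2$ are bounded by $C$ and depend only on $(a,b,\Gamma,R)$.*

*Proof.* For small $\kappa$ we have $E(1-b_l/\Gamma)^2\le\rho^2$, where $\rho=1-L^{-6}/2$. The term $(l,m)$ of (2.3) involves $m+1$ distinct pairs, so its second moment is at most $C\rho^{2m}$. For fixed $m$, it shares a pair with at most $2m+1$ terms. Minkowski's inequality gives

$$
\mathrm{Var}(Q_\Gamma)^{1/2}\le CR^{-1/2}\sum_m(2m+1)^{1/2}\rho^m\le CR^{-1/2}.
$$

By independence, $EQ_\Gamma$ is (2.3) evaluated at the means. Expand it about $(a,b)$. The constant term is a geometric sum. Cyclic symmetry gives the linear term its stated form, with coefficients at most $C\sum_m(m+1)\rho^m$. The remainder is at most $C\varepsilon^2\sum_m(m+1)^2\rho^m$. □

**Lemma A.3.** *Let $A>1$ and $\lambda(A)=\log\{(A+1)/(A-1)\}$. The best uniform approximation of $1/z$ on $[1/A,A]$ by a polynomial of degree $m$ has error*

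$$
E_m=\tfrac12(A-A^{-1})e^{-\lambda(A)m}.
$$

*The absolute coefficients of this polynomial sum to at most $C(A)^{m+1}$. There are two probability measures on $[1/A,A]$ with the same first $m$ moments whose integrals of $1/z$ differ by $2E_m$.*

*Proof.* The formula is Chebyshev's; see [1]. The coefficient bound follows by expanding a bounded polynomial in Chebyshev polynomials. The last assertion is the Hahn–Banach dual of the first, as in [4, 14]. □

### A.2. Proof of Theorem 2.1

By (C2) and (2.1), the observed law determines $\gamma(U)$ and the function $\phi_M(U)g$. If $g\ne0$, then

$$
\phi_M(U)=\|\phi_M(U)g\|\big/E\|\phi_M(U)g\|.
$$

Thus $\beta_{0r}$ is zero when $\gamma_r=0$, and is given by (2.2) otherwise. If $\gamma_r$ is constant, taking expectations in $\gamma_r\psi_{M,r}=\beta_{0r}\phi_M$ gives $\beta_{0r}=\gamma_r$.

Conversely, suppose that $g=0$ and that $\gamma_r$ is nonconstant. For small $t>0$ put

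$$
\phi_M'=\phi_M+t\{1/\gamma_r-E(1/\gamma_r)\}.
$$

For each $s$ with $\beta_{0s}\ne0$, put $\beta_s'=1/E(\phi_M'/\gamma_s)$ and $\psi_{M,s}'=\beta_s'\phi_M'/\gamma_s$. Leave the other coefficients and distortions unchanged.

The variables $Y'=\phi_MY/\phi_M'$ and $X_s'=\psi_{M,s}X_s/\psi_{M,s}'$ produce the same observations. They satisfy $Y'=X'^{\mathrm T}\beta'+\phi_M\epsilon/\phi_M'$, and (C1)–(C3) hold with larger constants. However, $1/\beta_r'=1/\beta_{0r}+t\,\mathrm{Var}(1/\gamma_r)$. □

### A.3. Proof of Theorem 2.2

It suffices to prove the bound along an arbitrary sequence of models. It is trivial when $k$ is bounded, because the estimator and its target are bounded. We therefore let $k\to\infty$. Steps 1–3 do not use (C5).

**Step 1.** The function $u=v-\phi_1g$ belongs to the class $\mathcal L$ of centered $2L^2$-Lipschitz functions, which is totally bounded in the supremum norm. The minimizing property of $v$ gives $[u,u]\le2[u,e+d]$.

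For each fixed $u\in\mathcal L$, the variable $[u,e]$ is centered with variance $O(1/k)$. Also $[e,e]=O_P(1)$. A finite net therefore gives $\sup_{\mathcal L}|[u,e+d]|=o_P(1)$.

By the same argument, the empirical second moment matrix of $(1,\breve X,u(Z))$ is within $o_P(1)$ of its expectation, uniformly on $\mathcal L$. Taking Schur complements and using Lemma A.1(a), we obtain $[u,u]\ge c\|u\|^2-o_P(1)$ uniformly. Hence $\|v-\phi_1g\|=o_P(1)$, and the Lipschitz bound gives $\|v-\phi_1g\|_\infty=o_P(1)$.

From now on we condition on $v$, and may assume that this supremum tends to zero. Put

$$
\tau=\|v\|^2/\langle v,g\rangle=\phi_1+o(1),\qquad \Delta=\hat g-\tau g\in\mathcal V.
$$

**Step 2.** We first show that $B=E\hat B$ is coercive on $\mathcal V$. We have $E[h,h]_i\le L\|h\|^2$ and $|[h,f]_i|\le[h,h]_i^{1/2}\|f\|_\infty$. Thus (A.1) yields

$$
B(h,h)=\frac{\phi_1}N\sum_i\phi_iE\{[h,h]_i[g,g]_i-[h,g]_i^2\}+o(1)\|h\|^2.\tag{A.2}
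$$

The expression in braces is unchanged when a multiple of $g$ is added to $h$. For $h\in\mathcal V$, the component orthogonal to $g$ has norm $(1-o(1))\|h\|$. So it is enough to bound the expectation when $h\perp g$ and $\|h\|=1$.

The empirical Gram determinant of $(1,\breve X,g,h)$ equals the expression in braces times the Gram determinant of $(1,\breve X)$. The latter is at most $C$. The former has expectation at least $c$, by the Cauchy–Binet formula and Lemma A.1. Therefore

$$
B(h,h)\ge c\|h\|^2,\qquad h\in\mathcal V.\tag{A.3}
$$

Represent forms and functionals in an orthonormal basis $\mathbf b$ of $\mathcal S_K$. Since $\|h\|_\infty\le2\sqrt K\|h\|$ on $\mathcal S_K$, we have $|\mathbf b(z)|^2\le4K$. The empirical Gram matrix $G_i$ of $\mathbf b(Z)$ on the second part of block $i$ therefore satisfies $E|G_i|^2\le C(K+K^2/k)$.

The $i$th summand of $\hat B$ has Frobenius norm at most $C|G_i|[\widetilde Y,\widetilde Y]_i^{1/2}$. The mean of $[\widetilde Y,\widetilde Y]_i$ given the covariates is bounded. Since $k\le N$ implies $K^2\le CN$, independence of the blocks gives

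$$
E|\hat B-B|^2\le C(K/N+K^2/n)\le C/K.\tag{A.4}
$$

In particular, $\hat g$ exists and is unique with probability tending to one.

On $\mathcal V$ we have $\hat B(\cdot,\Delta)=\xi$, where $\xi=-\tau\hat B(\cdot,g)$. The terms containing $\phi_ig$ cancel, so

$$
\xi(b)=-\frac\tau N\sum_i\{[b,g]_i[v,e+d]_i-[b,e+d]_i[v,g]_i\}.
$$

The contributions of $e$ are independent across blocks and centered, with variances at most $C\|b\|^2/k$. The contribution of $d$ to $\xi(b)$ has second moment at most $C\|b\|^2/n$. Hence

$$
E\xi(b)^2\le C\|b\|^2/n\qquad\text{for every }b.\tag{A.5}
$$

Summing (A.5) over a basis and using (A.3) and (A.4), we find

$$
\|\Delta\|=O_P(\sqrt{K/n}),\qquad\|\Delta\|_\infty=O_P(n^{-1/4}),\qquad\|\Delta-B^{-1}\xi\|=O_P(n^{-1/2}).\tag{A.6}
$$

Let $\ell$ be a random linear functional on $\mathcal S_K$ that has norm $O_P(1)$ and is independent of the second parts. Applying (A.5) conditionally on $\ell$, and then (A.6), gives

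$$
\ell(\Delta)=O_P(n^{-1/2}).\tag{A.7}
$$

**Step 3.** The determinant used to select cells is bounded, and its second moment is at least $c$ by Lemma A.1. So for small $c_0$, the cells are kept independently, each with probability at least $c_0$.

For a kept cell, let $W(h)$ have rows $(1,\breve X_j^{\mathrm T},h(Z_j))$. With probability tending to one, all the matrices $W(\hat g)$ and $W(\tau g)$ have bounded inverses, and these inverses differ by $O(\|\Delta\|_\infty)$. Put $t_i=\phi_i/\tau$, which eventually lies in $[L^{-3},L^3]$. By (A.1), the solution in the cell is

$$
(a_i,\gamma_i^{\mathrm T},t_i)^{\mathrm T}+W(\hat g)^{-1}(e+d-t_i\Delta),
$$

where $\Delta$ is evaluated at the points $Z_j$ of the cell.

Let $\mathcal F$ be generated by the first two parts of all blocks and by all covariates. Given $\mathcal F$, the cell solutions are independent and have bounded variances. Their biases are

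$$
-t_iW(\tau g)^{-1}\Delta+O(n^{-1/2}+\|\Delta\|_\infty^2).\tag{A.8}
$$

Choose $m_0$ so that the group averages have variances at most $\kappa$, and take $c_1=c_0/\{8(p+2)m_0\}$. By Hoeffding's inequality, each block is unusable with probability at most $e^{-ck}$. The fraction of unusable blocks is thus $O_P(e^{-ck})$.

**Step 4.** Step 3 gives $\bar\gamma_r=N^{-1}\sum_i\gamma_{ir}+o_P(1)$. By (C5), either all $\gamma_{ir}$ vanish, or they share a sign and have absolute values in $[L^{-3},L^3]$. The decision whether $\beta_{0r}=0$, and the sign of $\Gamma$, are therefore correct with probability tending to one. We may assume that $\beta_{0r}\ne0$ and that $\Gamma=L^3\mathrm{sign}(\beta_{0r})$.

Apply Lemma A.2 conditionally on $\mathcal F$, with $(a,b)=(t_i,\gamma_{ir})$ and $\varepsilon=C(n^{-1/2}+\|\Delta\|_\infty)$. The denominator of (2.4) has conditional variance $O(1/n)$. Since $t_i/\gamma_{ir}=\psi_{ir}/(\tau\beta_{0r})$, equations (A.6) and (A.8) show that its conditional mean is

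$$
\frac{\bar\psi_r}{\tau\beta_{0r}}+\ell(\Delta)+O_P(n^{-1/2}+e^{-ck}).
$$

The linear functional $\ell$ depends on the data only through $v$ and the covariates of the third parts. It satisfies $|\ell(h)|\le Cn^{-1}\sum_j|h(Z_j)|$, with the sum taken over those parts.

The empirical Gram matrix of $\mathbf b(Z)$ over the third parts has operator norm at most $L+O_P(K/\sqrt n)$. Thus $\ell$ has norm $O_P(1)$, and (A.7) applies. The same argument for the linear statistic $\bar t$ gives

$$
\bar t=\bar\phi/\tau+O_P(n^{-1/2}+e^{-ck}),\tag{A.9}
$$

which does not use (C5). The leading term of the denominator is bounded away from zero, so division completes the proof. □

### A.4. Proof of Theorem 3.1

We have $\bar\phi,\bar\psi_r=1+O_P(N^{-1/2})$ uniformly, so Theorem 2.2 gives the upper bound in (a). For large $C_0$, its remainder is $o_P(N^{-1/2})$. The central limit theorem and the delta method then give (b).

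**A reduction.** Consider two models with $U$ uniform on $[0,1]$ and with coefficients $\beta$ and $\beta'$. Suppose that, after the $U_i$ are deleted, the laws of the data are at total variation distance less than $1/2$. We claim that the minimax error is at least $|\beta-\beta'|/2$.

In each model, evaluate all distortions and conditional laws at

$$
T_\omega(u)=Ju+\omega_{\lfloor Ju\rfloor}\pmod 1
$$

in place of $u$, where $J$ is a positive integer. This map preserves the uniform law, and hence the conditions and the coefficient. Now take the $\omega_j$ to be independent and uniform. Outside an event of probability at most $N^2/J$, the integers $\lfloor JU_i\rfloor$ are distinct. Given such $U_i$, the $T_\omega(U_i)$ are i.i.d. uniform. For large $J$, the two mixtures of complete data laws are therefore at distance less than $1/2$. The two-point testing inequality proves the claim.

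**A submodel.** Let $\widetilde X$ and $Z$ be uniform on $[-1,1]^p$ and $[0,1]$, independently of each other and of $U$. Let $g(z)=z-1/2$. Let $\theta(U)$ have law $\pi$, fix $0<b\le1$, and require

$$
E(\widetilde Y\mid\widetilde X,Z,U)=b\,\theta(U)\widetilde X_1+g(Z).
$$

With $\mu=\int\theta^{-1}d\pi$, this is model (1.1) with

$$
\beta_0=(b/\mu,0,\dots,0)^{\mathrm T},\qquad\psi_{M,1}=1/(\mu\theta),\qquad X_1=\mu\theta\widetilde X_1,
$$

and no other distortion. We take either a binary response $\widetilde Y=\pm(\Lambda+1)$ or standard normal errors.

Fix $1<A<\Lambda$. Take $\pi=(1-w)\delta_1+w\pi'$, where $\pi'$ is supported on $[1/A,A]$. Choose $w\le1/2$ so small that $\mu\in[A/\Lambda,\Lambda/A]$ for every such $\pi'$. For large $L$, conditions (C1)–(C4) hold, and (C5) holds when $b=1$.

Taking the two measures of Lemma A.3 as $\pi'$ gives laws $\pi_0,\pi_1$ with the same first $m$ moments. Their coefficients satisfy

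$$
|\beta-\beta'|\ge c_A\,b\,e^{-\lambda(A)m}.\tag{A.10}
$$

**Lower bound in (a).** With the binary response, the likelihood of a block is a polynomial of degree $k$ in $\theta$. For $m=k$ and $b=1$, the two models give the same law once the $U_i$ are deleted. By (A.10), $\mathcal R\ge ce^{-Ck}$.

Next take $\pi'=\delta_A$, and compare the weights $w$ and $w(1-cN^{-1/2})$. The Kullback–Leibler divergence is small even if all $\theta(U_i)$ are observed. The coefficients differ by order $N^{-1/2}$, so $\mathcal R\ge cN^{-1/2}$.

**Proof of (c).** Use normal errors, and condition on the covariates of one block. Put $s^2=\sum_j\widetilde X_{j1}^2\le k$. Relative to $\theta=1$, the likelihood ratio is

$$
\sum_{l\ge0}\{bs(\theta-1)\}^lH_l(W)/l!,
$$

where $W$ is standard normal and the $H_l$ are the Hermite polynomials. Its $\pi_0$-average is at least $1/2$, because of the atom at $1$. By orthogonality, the chi-squared divergence between the two block laws is at most

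$$
8\sum_{l>m}(kb^2\Lambda^2)^l/l!.\tag{A.11}
$$

Take $b=1$ and $m=\lceil\eta\log N/\{2\lambda(A)\}\rceil$. If $k\le\delta\log N$ and $\delta$ is small, (A.11) is at most $8(ek\Lambda^2/m)^m=o(1/N)$. The total variation distance for $N$ blocks then tends to zero. Now (A.10) gives $\mathcal R\ge cN^{-\eta/2}$, which implies (c). □

### A.5. Proof of Theorem 3.2

**Lower bound.** In the normal submodel choose

$$
m=\Big\lceil\sqrt{\log N/\{2\lambda(A)\}}\Big\rceil,\qquad kb^2\Lambda^2=(100N)^{-1/m}.
$$

Then (A.11) is at most $0.08/N$. By Pinsker's inequality, the total variation distance for $N$ blocks is at most $0.2$. From (A.10),

$$
\mathcal R_0\ge c_Ak^{-1/2}\exp\Big\{-\frac{\log N}{2m}-\lambda(A)m\Big\}\ge c_A'k^{-1/2}e^{-\sqrt{2\lambda(A)\log N}}.
$$

Let $A\uparrow\Lambda$.

**Upper bound.** Fix a coordinate $r$ and $\eta\in(0,1/2)$. Choose $A>\Lambda$ such that $\lambda'=\lambda(A)$ equals $(1-\eta)\lambda$. Put

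$$
a=(1-\eta)\sqrt{2\lambda\log N},\qquad m_*=\lceil(a+\log k)/\lambda'\rceil=o(\log N).
$$

We construct an estimator whose error is $O_P(k^{-1/2}e^{-a})$ uniformly. This suffices, since $\eta$ is arbitrary. Note that $k^{-1/2}e^{-a}=N^{-o(1)}$.

*Estimated moments.* Perform Steps 1–3 of Section 2.2. For large $C_0$, all blocks are usable with probability tending to one. Split the groups of each block into $m_*$ sets of size $R'=\lfloor R/m_*\rfloor$. We have $m_*^2\le C(\log N+\log^2k)$ with $C$ independent of $\eta$. A large $C_0$ therefore also ensures that $(1-L^{-6})^{R'}\le e^{-\lambda m_*}$.

On each set, apply (2.3) with $\Gamma=L^3$ to the pairs $(\hat\gamma_{ilr},\hat t_{il})$. Call the results $\hat\theta_{i1},\dots,\hat\theta_{im_*}$, and put $s=\tau\beta_{0r}$. Given $\mathcal F$, these variables are independent. By Lemma A.2, their variances are $O(m_*/k)$ and their means are $\theta_i+O(\varepsilon)$, where

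$$
\theta_i=(s/\psi_{ir})\{1+O(e^{-\lambda m_*})\},\qquad\varepsilon=O_P(n^{-1/4}).
$$

Define

$$
\hat\mu_j=\frac1N\sum_i\hat\theta_{i1}\cdots\hat\theta_{ij},\qquad\mu_j=\frac1N\sum_i\theta_i^j.
$$

Chebyshev's inequality and a union bound show that, with probability tending to one, for all $1\le j\le m_*$,

$$
|\hat\mu_j-\mu_j|\le C^j\varepsilon(|s|+\varepsilon)^{j-1}+\frac{\log N}{\sqrt N}\,C^j\big(|s|+\varepsilon+\sqrt{m_*/k}\big)^j.\tag{A.12}
$$

In particular, $\hat\mu_1-\mu_1=O_P(N^{-1/4})$.

*Choice of degree.* Put $x=-\log(\sqrt k\,|\hat\mu_1|)$. If $x\ge a$, estimate $\beta_{0r}$ by zero. The error has the required order, because $|\beta_{0r}|\asymp|\mu_1|$.

Suppose that $x<a$. Outside an event of vanishing probability, $|s|\asymp k^{-1/2}e^{-x}\ge N^{-o(1)}$ and all $\theta_i/\hat\mu_1$ lie in $[1/(2\Lambda^2),2\Lambda^2]$. Set $m=\lceil(a-x)/\lambda'\rceil$, which is at most $m_*$. For $j\le m$, (A.12) gives

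$$
|s|^{-j}|\hat\mu_j-\mu_j|\le N^{o(1)}\big\{N^{-1/4}+N^{-1/2}(1+\sqrt{m_*}\,e^x)^m\big\}.
$$

If $\sqrt{m_*}e^x\le1$, the last power is $N^{o(1)}$. Otherwise $m=O(\sqrt{\log N})$, and the power is at most $N^{o(1)}e^{mx}$. Moreover,

$$
mx\le\frac{a^2}{4\lambda'}+a=\frac{1-\eta}2\log N+a.
$$

Consequently

$$
|s|^{-j}|\hat\mu_j-\mu_j|\le N^{-\eta/2+o(1)}\tag{A.13}
$$

for all $j\le m$. By (A.12), this also holds for each fixed $j$.

*Inversion.* For a polynomial $q(z)=\sum_jq_jz^j$, put $H(q,u)=\sum_jq_j\hat\mu_ju^{-j-1}$, with $\hat\mu_0=1$. Let $q$ be either a fixed polynomial or the polynomial of degree $m$ in Lemma A.3. Suppose that $u/s\asymp1$ and that $|q(z)-1/z|\le\zeta$ at every $z=\theta_i/u$. Then (A.13) and $\bar\psi_r=1+O_P(N^{-1/2})$ yield

$$
sH(q,u)=1+O(\zeta+e^{-\lambda m_*})+O_P(N^{-\eta/3}).\tag{A.14}
$$

First use $u=\hat\mu_1$ and a fixed polynomial $q$ that approximates $1/z$ closely on $[1/(2\Lambda^2),2\Lambda^2]$. By (A.14), the ratio of $u_1=1/H(q,\hat\mu_1)$ to $s$ can be made so close to one that all $\theta_i/u_1$ lie in $[1/A,A]$, with probability tending to one.

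Now let $q$ be the polynomial of degree $m$ in Lemma A.3, and estimate $\beta_{0r}$ by $\bar t/H(q,u_1)$. By (A.9) and (A.14), the error is

$$
O_P\{|s|(e^{-\lambda'm}+N^{-\eta/3})\}=O_P(k^{-1/2}e^{-a}).\qquad\square
$$

### A.6. Proof of Theorem 4.1

(a) Partition $[0,1]$ into equal intervals whose length is a sufficiently large multiple of $\log n/n$. By the binomial tail bound, each contains at least $k$ observations with probability tending to one. Every block then lies within two adjacent intervals. The distortions vary within it by $O\{(\log n/n)^\alpha\}=o(n^{-1/2})$.

Theorem 2.2 applies conditionally on the confounders. Discarding fewer than $k$ observations changes $\bar\phi$ and $\bar\psi_r$ by $O(k/n)$, so both equal $1+O_P(n^{-1/2})$.

(b) Let $U$ be uniform, and divide $[0,1]$ into $J=\lceil n^{2/(2\alpha+1)}\rceil$ equal intervals. Let $w(u)$ be a tent of height one on each interval. Attach an independent fair sign $\sigma$ to each interval.

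Given $U$, let $\widetilde X_1$ have density $(1+\sigma x/2)/2$ on $[-1,1]$. Take $g$, the other covariates and the binary response as in Appendix A.4. With $\delta=cJ^{-\alpha}$, compare the two conditional means

$$
\widetilde X_1+g(Z)\qquad\text{and}\qquad\widetilde X_1+g(Z)+\delta w(U)(\sigma-\widetilde X_1/2).
$$

The first has $\beta_{01}=1$ and no distortion. The second has $\phi_A=\delta\sigma w$, $\gamma_1=1-\delta w/2$ and $\psi_{M,1}=\beta_{01}/\gamma_1$, where

$$
\beta_{01}=1/E(1/\gamma_1)\le1-\delta/4.
$$

This value does not depend on the signs. For small $c$, all these models belong to the class.

Average over the signs and condition on the confounders. Different intervals are independent. An interval with one observation has the same law under both hypotheses, since

$$
E_\sigma\{(1+\sigma x/2)(\sigma-x/2)\}=0.
$$

By convexity, an interval with $m\ge2$ observations contributes at most $Cm\delta^2$ to the Kullback–Leibler divergence. The expected number of observations in such intervals is at most $n^2/J$. The total divergence is thus at most $C\delta^2n^2/J\le Cc^2$. The two-point inequality completes the proof. □

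### A.7. Proof of Theorem 5.1

**Nonsingularity.** Let $\Pi_i=E(X_{i1}-X_{i2}\mid V_i)$. Suppose that $b^{\mathrm T}\Pi_i^\circ=0$ almost surely for some $b\ne0$. Then $b^{\mathrm T}\Pi_i$ is a function of $(Z_{i1},Z_{i2})$.

Choose $s\in\{-1,1\}^p$ with $s_rb_r=|b_r|$ for all $r$. The variable $b^{\mathrm T}\Pi_i$ is positive on $\{S_i=s\}$ and negative on $\{S_i=-s\}$. So, almost surely, these two events cannot both have positive probability given $(Z_{i1},Z_{i2})$.

On the other hand, if $f(x\mid z)$ is the conditional density of $X$, then

$$
E\int\sqrt{f(x\mid Z_{i1})f(x\mid Z_{i2})}\,dx=\int\big\{E\sqrt{f(x\mid Z)}\big\}^2dx>0.
$$

With positive probability, the two conditional densities therefore have a common nonzero bounded minorant $f_0\ge0$. The conditional density of $X_{i1}-X_{i2}$ at $y$ is then at least $\int f_0(x+y)f_0(x)\,dx$. This function is continuous and positive at $y=0$. Every orthant thus has positive conditional probability, which is a contradiction.

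**Limit law.** Independence and (C1) give $E(D_i\mid V_i)=\Pi_i$ and $E(e_i\mid V_i)=0$. The vector $D_i$ and the conditional variance of $e_i$ are bounded. Also $E(\Pi_i^\circ\mid Z_{i1},Z_{i2})=0$. Stack these variables as for $D$.

Step functions and linear splines are dense in $L_2$, so $|P\Pi-\Pi|^2$ and $|M\nabla m_X|^2$ are $o_P(N)$. Conditioning on the $Z$'s gives $E|(I-M)\Pi^\circ|^2\le CK$. Hence

$$
|MP\Pi-\Pi^\circ|^2=o_P(N).\tag{A.15}
$$

Conditioning on the $V_i$ shows that $E|P(D-\Pi)|^2$ and $E|PMe|^2$ are at most $CJ^2=o(\sqrt N)$. It follows that

$$
N^{-1}D^{\mathrm T}PMD=N^{-1}\Pi^{\circ\mathrm T}D+o_P(1)=\Sigma+o_P(1),\qquad(D-\Pi)^{\mathrm T}PMe=o_P(\sqrt N).
$$

Spline approximation gives $|M\nabla g|\le C\sqrt NK^{-2}=o(1)$. By (A.15) and its conditional variance, $(MP\Pi-\Pi^\circ)^{\mathrm T}e$ is $o_P(\sqrt N)$. Combining these bounds,

$$
\sqrt N(\hat\beta_S-\beta_0)=\Sigma^{-1}N^{-1/2}\sum_i\Pi_i^\circ e_i+o_P(1).
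$$

The central limit theorem gives the stated limit. All the bounds depend only on $L$, $p$ and the law of $(X,Z)$, which proves the uniformity.

**One observation per level.** Let $\xi,\zeta$ be uniform on $[-1,1]^p$ and $Z$ uniform on $[0,1]$, all independent. Put

$$
\widetilde X=\xi+\zeta,\qquad\widetilde Y=2\xi_1+g(Z).
$$

This law arises from $X=\xi$, $\psi_A(U)=\zeta$ and $\beta_{01}=2$. It also arises with no distortion from $X=\xi+\zeta$, $\beta_{01}=1$ and $\epsilon=\xi_1-\zeta_1$, whose conditional mean is zero by symmetry. In both models $U$ can be taken uniform on $[0,1]$ and independent of the latent variables. The reduction of Appendix A.4 changes neither latent law, and it proves the last assertion. □

## References

[1] Achieser, N. I. [1956]. *Theory of Approximation*, Ungar, New York.

[2] Arellano, M. and Bonhomme, S. [2012]. Identifying distributional characteristics in random coefficients panel data models, *Review of Economic Studies* **79**: 987–1020.

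[3] Booth, T. E. [2007]. Unbiased Monte Carlo estimation of the reciprocal of an integral, *Nuclear Science and Engineering* **156**: 403–407.

[4] Cai, T. T. and Low, M. G. [2011]. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, *The Annals of Statistics* **39**: 1012–1041.

[5] Chamberlain, G. [1992]. Efficiency bounds for semiparametric regression, *Econometrica* **60**: 567–596.

[6] Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. [2013]. Average and quantile effects in nonseparable panel models, *Econometrica* **81**: 535–580.

[7] Cui, X., Guo, W., Lin, L. and Zhu, L. [2009]. Covariate-adjusted nonlinear regression, *The Annals of Statistics* **37**: 1839–1870.

[8] Davezies, L., D'Haultfœuille, X. and Laage, L. [2021]. Identification and estimation of average marginal effects in fixed effects logit models, arXiv:2105.00879.

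[9] Delaigle, A., Hall, P. and Zhou, W.-X. [2016]. Nonparametric covariate-adjusted regression, *The Annals of Statistics* **44**: 2190–2220.

[10] Dhaene, G. and Jochmans, K. [2015]. Split-panel jackknife estimation of fixed-effect models, *Review of Economic Studies* **82**: 991–1030.

[11] Durbin, J. [1954]. Errors in variables, *Review of the International Statistical Institute* **22**: 23–32.

[12] Hahn, J. and Newey, W. [2004]. Jackknife and analytical bias reduction for nonlinear panel models, *Econometrica* **72**: 1295–1319.

[13] Holtz-Eakin, D., Newey, W. and Rosen, H. S. [1988]. Estimating vector autoregressions with panel data, *Econometrica* **56**: 1371–1395.

[14] Lepski, O., Nemirovski, A. and Spokoiny, V. [1999]. On estimation of the $L_r$ norm of a regression function, *Probability Theory and Related Fields* **113**: 221–253.

[15] Olkin, I. and Yitzhaki, S. [1992]. Gini regression analysis, *International Statistical Review* **60**: 185–196.

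[16] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. [2009]. Semiparametric minimax rates, *Electronic Journal of Statistics* **3**: 1305–1321.

[17] Şentürk, D. and Müller, H.-G. [2005]. Covariate adjusted correlation analysis via varying coefficient models, *Scandinavian Journal of Statistics* **32**: 365–383.

[18] Şentürk, D. and Müller, H.-G. [2006]. Inference for covariate adjusted regression via varying coefficient models, *The Annals of Statistics* **34**: 654–679.

[19] Wald, A. [1940]. The fitting of straight lines if both variables are subject to error, *The Annals of Mathematical Statistics* **11**: 284–300.

[20] Zhang, J. [2019]. Partial linear models with general distortion measurement errors, *Electronic Journal of Statistics* **13**: 5360–5414.
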